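\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{proposition}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{On fractal targets in the problem of optimal mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onehalfspacing
\maketitle

\begin{abstract}
We study optimal mixing of $n$ absolutely continuous, compactly supported measures on $\R^d$ with quadratic cost and a free target. We give five positive, piecewise polynomial densities on a rectangle whose unique optimal target is carried by a polynomial image of the one-dimensional Sierpi\'nski gasket and vanishes on every rectifiable curve. We also find the exact dimension threshold for optimal targets. For $2\le n\le d$ they are absolutely continuous with respect to the Hausdorff measure $\Haus^{d-n+1}$. Conversely, a compactly supported probability measure occurs as a unique optimal target if it is absolutely continuous with respect to $\Haus^s$ for some $s>d-n+1$, and it always occurs if $n>d$.
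\end{abstract}

\section{Introduction}

Let $\mu_1,\dots,\mu_n$ be absolutely continuous probability measures on $\R^d$ with compact supports. Their Wasserstein barycenter is the measure $\nu$ that minimizes
$$
\frac1n\sum_{i=1}^n W_2^2(\mu_i,\nu).
$$
Agueh and Carlier \cite{AC} proved that it is unique, and that it has a bounded density if one of the $\mu_i$ does.

In the barycenter problem each measure has its own transport plan. In the problem of optimal mixing, studied by Sokolov \cite{Sokolov}, one kernel $\pi^x$ has to serve all of them. With $\mu=(\mu_1+\dots+\mu_n)/n$, one seeks
\begin{equation}\label{problem}
\inf\left\{\iint |x-y|^2\,\pi^x(dy)\,\mu(dx)\;:\;\int\pi^x\,d\mu_1=\dots=\int\pi^x\,d\mu_n\right\}.
\end{equation}
The common image $\nu=\int\pi^x\,d\mu_i$ is called the target. For disjoint supports this is the barycenter problem again.

It is shown in \cite{Sokolov} that the infimum is attained when the ratios $d\mu_i/d\mu$ are continuous almost everywhere, and the support of an optimal target is located for discrete measures. For a prescribed target and ratios that are also simple functions, the solution is shown there to be unique and given by a map. For simple ratios the solution of \eqref{problem} still behaves like a barycenter: it is unique and its target has a density (Proposition \ref{simple}). We ask what remains of this for other ratios.

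Some loss is easy to see: if the coordinates of $x$ are linear combinations of the ratios, then the optimal target is a single point. One might still expect piecewise polynomial data to give a target that is spread over open sets, surfaces, curves and points. Our main example shows that this is false. It consists of five densities on a rectangle made of three squares. They are polynomials on each square and are as close to a constant as we wish. The solution of \eqref{problem} is unique, and its target is a curved copy of the natural measure on the one-dimensional Sierpi\'nski gasket. For general densities we prove that mixing $n\le d$ measures destroys at most $n-1$ dimensions, and that above this threshold every compactly supported target occurs.

Simultaneous transport with prescribed targets is developed by Wang and Zhang \cite{WZ}. A problem of the form \eqref{problem}, with two measures and a scalar target, arises in fair regression and was reduced to a barycenter problem by Divol and Gaucher \cite{DG}. We know of no earlier estimate for the dimension of the target in \eqref{problem}.

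Fractal plans have appeared in other transport problems. The measure on the gasket couples three uniform variables with a constant sum. Di Marino, Gerolin and Nenna \cite{DGN} used it as one of the many minimizers of the repulsive harmonic cost; see also \cite{Pass} for this nonuniqueness and \cite{Kenyon} for the gasket itself. The work closest to our example is that of Gladkov, Kolesnikov and Zimin \cite{GKZ}. They showed that the Sierpi\'nski tetrahedron solves the problem with cost $xyz$ and uniform two-dimensional marginals. We take from them the idea that a cubic cost can select a self-similar plan. Our marginals are one-dimensional and our cost is quadratic, so we need a different inequality, and the cubic term has to be produced by the mixing constraints.

In Section 2, we restate the problem in terms of conditional expectations. In Section 3, we prove the lower bound for the dimension and its converse. In Section 4, we prove an inequality that becomes an equality exactly on the gasket. In Section 5, we use it to solve the piecewise polynomial example.

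\section{Problem statement and conditional means}

Throughout, $n\ge2$, and $\mu_1,\dots,\mu_n$ are compactly supported probability measures on $\R^d$ that are absolutely continuous with respect to Lebesgue measure $\lambda$. Put
$$
r_i=\frac{d\mu_i}{d\mu}-1,\qquad r=(r_1,\dots,r_{n-1}).
$$
We regard a plan as the law of a pair $(X,Y)$ with $X\sim\mu$. Since $r_1+\dots+r_n=0$, the constraint in \eqref{problem} is equivalent to
\begin{equation}\label{constraint}
\E[r(X)\mid Y]=0,
\end{equation}
as noted in \cite{Sokolov}.

\begin{definition}
A pair $(X,Y)$ is admissible if $X\sim\mu$ and \eqref{constraint} holds. It is optimal if it minimizes $\E|X-Y|^2$ among admissible pairs. The law of $Y$ is then called an optimal target.
\end{definition}

\begin{lemma}\label{mean}
Let $(X,Y)$ be admissible and let $g=\E[X\mid Y]$. Then
\begin{equation}\label{pyth}
\E|X-Y|^2=\E|X|^2-\E|g|^2+\E|Y-g|^2.
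\end{equation}
If the pair is optimal, then $Y=g$ almost surely.
\end{lemma}
\begin{proof}
The identity follows by conditioning on $Y$. Since $g$ is a function of $Y$, the pair $(X,g)$ is admissible. Its cost is $\E|X|^2-\E|g|^2$, which gives the second claim.
\end{proof}

\begin{remark}\label{realize}
To build an example, it suffices to choose $\mu$ and at most $n-1$ bounded functions $r_i$ with $\int r_i\,d\mu=0$. Complete the list with zeros to $r_1,\dots,r_{n-1}$, and set
$$
r_n=-(r_1+\dots+r_{n-1}),\qquad \mu_i=(1+\varepsilon r_i)\mu .
$$
For small $\varepsilon>0$ these are equivalent probability measures with average $\mu$. The factor $\varepsilon$ does not affect \eqref{constraint}.
\end{remark}

\section{The dimension of the optimal target}

The next lemma says that much of the mass sent into a small ball comes from a thin neighbourhood of an affine subspace of dimension at most $n-1$.

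\begin{lemma}\label{flat}
Let $(X,Y)$ be optimal with target $\nu$, and let $B$ be a Borel subset of a ball $B(y_0,\delta)$. Then there is a $d\times(n-1)$ matrix $A$ such that
$$
\nu(B)\le 2\,\Prob\bigl(Y\in B,\ |X-y_0-Ar(X)|\le 2d\delta\bigr).
$$
\end{lemma}
\begin{proof}
We may assume that $\nu(B)>0$ and $y_0=0$. Let $\sigma$ be the law of $X$ given $Y\in B$. Then $\int r\,d\sigma=0$, and Lemma \ref{mean} gives
$$
\E\bigl[|X-Y|^2\mid Y\in B\bigr]=\int|x|^2\,d\sigma-\E\bigl[|Y|^2\mid Y\in B\bigr]\ge\int|x|^2\,d\sigma-\delta^2 .
$$

Take a Borel function $h$ with $|h|\le1$ and $\int hr\,d\sigma=0$, and put $z=\int hx\,d\sigma$. On the event $Y\in B$, change the plan by sending $\frac12(1+h)\sigma$ to $z$ and $\frac12(1-h)\sigma$ to $-z$. The function $r$ has zero integral against both measures, so the new plan is admissible. Its conditional cost on this event is $\int|x|^2d\sigma-|z|^2$. Optimality therefore implies $|z|\le\delta$.

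By the Hahn--Banach theorem, the distance in $L^1(\sigma)$ from the coordinate $x_j$ to the span of $r_1,\dots,r_{n-1}$ is the supremum of $\int hx_j\,d\sigma$ over all such $h$. It is thus at most $\delta$. Choosing a nearest element of the span for each $j$, we obtain a matrix $A$ with
$$
\int|x-Ar(x)|\,d\sigma\le d\delta .
$$
Markov's inequality completes the proof.
\end{proof}

\begin{theorem}\label{lower}
Let $n\le d$ and $k=d-n+1$. Every optimal target $\nu$ is absolutely continuous with respect to $\Haus^k$. If $\mu$ has a bounded density $f$, then
$$
\nu(B(y,\delta))\le C\|f\|_\infty\,\delta^{k}\qquad\text{for all }y\in\R^d,\ \delta>0,
$$
where $C$ depends only on $d$ and on the diameter of the support of $\mu$.
\end{theorem}
\begin{proof}
In the notation of Lemma \ref{flat}, let
$$
S=\{x\in\operatorname{supp}\mu:\ |x-y_0-Ar(x)|\le2d\delta\}.
$$
This set lies within distance $2d\delta$ of an affine subspace of dimension $n-1$, so $\lambda(S)\le C'\delta^k$. This proves the estimate for balls.

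Now let $N$ be a Borel set with $\Haus^k(N)=0$, and let $\eta>0$. Split $N$ into disjoint Borel sets $B_l$ lying in balls of radii $\delta_l$ with $\sum_l\delta_l^k<\eta$. Let $S_l$ be the corresponding sets. The events $Y\in B_l$ are disjoint, so
$$
\nu(N)\le2\sum_l\Prob(Y\in B_l,\ X\in S_l)\le2\mu\Bigl(\bigcup_lS_l\Bigr),
\qquad\lambda\Bigl(\bigcup_lS_l\Bigr)\le C'\eta .
$$
Since $\mu\ll\lambda$, letting $\eta\to0$ gives $\nu(N)=0$.
\end{proof}

For the simple ratios considered in \cite{Sokolov}, the same argument shows that no dimension is lost.

\begin{proposition}\label{simple}
If the functions $d\mu_i/d\mu$ take finitely many values, then there is at most one optimal plan, and its target is absolutely continuous with respect to $\lambda$.
\end{proposition}
\begin{proof}
The set $S$ is now covered by a fixed number of balls of radius $2d\delta$, so the preceding proof works with $k=d$.

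Uniqueness follows the argument of \cite{Sokolov}. On a level set of $r$, a plan can be replaced by any plan with the same marginals without violating \eqref{constraint}. By Brenier's theorem \cite{Brenier}, an optimal plan is therefore given by a map on each level set. This applies also to the average of two optimal plans, so they coincide.
\end{proof}

For the converse we use a standard form of the projection theorem.

\begin{lemma}\label{projection}
Let $1\le k<d$ be an integer. Let $\nu$ be a compactly supported probability measure on $\R^d$ with $\nu\ll\Haus^s$ for some $s>k$. Then the orthogonal projection of $\nu$ onto almost every $k$-dimensional subspace is absolutely continuous.
\end{lemma}
\begin{proof}
The set where the upper $s$-density of $\nu$ is infinite is $\Haus^s$-null \cite[Theorem 6.9]{Mattila}. Hence $\nu$ is concentrated on the union of the sets
$$
E_l=\{y:\ \nu(B(y,\delta))\le l\delta^s\text{ for all }\delta>0\},\qquad l\in\mathbb N.
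$$
Since $s>k$, the energy $\int_{E_l}\int_{E_l}|y-y'|^{-k}\,d\nu\,d\nu$ is finite. A compactly supported measure of finite $k$-energy has absolutely continuous projections onto almost all $k$-dimensional subspaces \cite[Theorem 9.7]{Mattila}. We apply this to each restriction $\nu|_{E_l}$.
\end{proof}

\begin{theorem}\label{converse}
Let $\nu$ be a compactly supported probability measure on $\R^d$. If $n\le d$, assume that its orthogonal projection onto some subspace of dimension $d-n+1$ is absolutely continuous; this holds whenever $\nu\ll\Haus^s$ for some $s>d-n+1$. Then there are equivalent, absolutely continuous, compactly supported probability measures $\mu_1,\dots,\mu_n$ for which the optimal plan is unique, is given by a map, and has target $\nu$.
\end{theorem}
\begin{proof}
Put $m=\min(n-1,d)$. After a rotation, write $\R^d=\R^{d-m}\times\R^m$, where the projection $\nu'$ of $\nu$ onto the first factor is absolutely continuous. If $m=d$, the first factor is omitted.

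Let $Y'\sim\nu'$, and let $U$ be an independent uniform point of $(0,1)^m$. Successive conditional quantiles, taken in decreasing order, give a bounded Borel map $q$ such that
$$
Y=(Y',q(Y',U))\sim\nu .
$$
Here $q_j(y',u)$ depends only on $y',u_1,\dots,u_j$ and is nonincreasing in $u_j$.

For fixed $y'$ the map $u\mapsto u-2q(y',u)$ is triangular. Its $j$th component, as a function of $u_j$, does not decrease distances. Hence the map is injective, and by Fubini's theorem it sends the law of $U$ to a measure with density at most $1$.

Fix $L\in\R^m$ and, by an independent fair coin, let $X$ be one of the two points
$$
(Y',\,L+U),\qquad (Y',\,2q(Y',U)-U-L).
$$
The law $\mu$ of $X$ is absolutely continuous and has compact support. The midpoint of the two points is $Y$, so $\E[X\mid Y]=Y$. For large $|L|$ the two formulas have disjoint ranges, and each is an injective Borel function of $(Y',U)$. Thus $Y=T(X)$ for a bounded Borel map $T$.

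Only the last $m$ coordinates of $x-T(x)$ can be nonzero $\mu$-a.e. Take them as the functions $r_i$ in Remark \ref{realize}. Then $(X,T(X))$ is admissible. For any admissible pair $(X,\widetilde Y)$ of finite cost, $X-T(X)$ is orthogonal in $L^2$ to both $T(X)$ and $\widetilde Y$. Therefore
$$
\E|X-\widetilde Y|^2=\E|X-T(X)|^2+\E|T(X)-\widetilde Y|^2,
$$
and $\widetilde Y=T(X)$ is the only optimal choice.
\end{proof}

\begin{remark}
The pair $(Y,X)$ above is a backward Monge martingale coupling in the sense of \cite{NWZ}. If $\nu'$ has a bounded density, then so does $\mu$. Taking $\nu$ uniform on a cube of dimension $d-n+1$, we see that the exponent is sharp in both parts of Theorem \ref{lower}.
\end{remark}

\section{A cubic inequality on the hexagon}

In Theorem \ref{converse}, any irregularity of the target is written into the densities. We now prepare an example in which it is created by the minimization. Put
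$$
I=[-\tfrac12,\tfrac12],\qquad P=\{z\in\R^3:\ z_1+z_2+z_3=0\},\qquad H=P\cap I^3 .
$$
The set $H$ is a regular hexagon whose vertices are the permutations of $(\frac12,0,-\frac12)$.

\begin{definition}
Let $\D=\{(0,1,-1),\,(-1,0,1),\,(1,-1,0)\}$. The one-dimensional Sierpi\'nski gasket is the set
$$
K=\Bigl\{\sum_{l\ge1}3^{-l}\omega^{(l)}:\ \omega^{(l)}\in\D\Bigr\}\subset H .
$$
We denote by $\gamma$ the law of this sum when the digits $\omega^{(l)}$ are independent and uniform on $\D$.
\end{definition}

\begin{lemma}\label{gasket}
Under $\gamma$, each coordinate $z_j$ is uniform on $I$. For all but countably many $t\in I$ there is exactly one point $\zeta_j(t)\in K$ whose $j$th coordinate is $t$. The measure $\gamma$ vanishes on every rectifiable curve in $P$.
\end{lemma}
\begin{proof}
Each coordinate maps $\D$ bijectively onto $\{-1,0,1\}$. The first two claims thus follow from the properties of balanced ternary expansions.

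The linear forms $z_2-z_3$ and $z_3-z_1$ each take only two values on $\D$, so they map $K$ onto Lebesgue null sets. Let $\varphi:[0,1]\to P$ be Lipschitz and let $E=\varphi^{-1}(K)$. A real Lipschitz function has zero derivative almost everywhere on the preimage of a null set. The two forms are coordinates on $P$, so $\varphi'=0$ almost everywhere on $E$. Consequently $\gamma(\varphi([0,1]))\le\lambda(\varphi_1(E))=0$.
\end{proof}

Define a continuous even function on $[-\frac32,\frac32]$ by
$$
Q(s)=\begin{cases}\frac32-6s^2,&|s|\le\frac12,\\[2pt]3(|s|-\frac12)^2,&\frac12\le|s|\le\frac32.\end{cases}
$$

\begin{lemma}\label{potential}
There is an even, $\frac34$-Lipschitz function $v$ on $I$ such that $v(t)+3t^2$ is convex and
\begin{equation}\label{recursion}
27\,v(t)=Q(3t)+v(3t-\omega)\qquad\text{whenever }\omega\in\{-1,0,1\},\ 3t-\omega\in I .
\end{equation}
It satisfies $v(0)=\frac3{52}$ and $v(\pm\frac12)=\frac3{26}$.
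\end{lemma}
\begin{proof}
Let $\mathcal C$ be the set of even, $\frac34$-Lipschitz functions $w$ on $I$ for which $w+3t^2$ is convex. It is nonempty and closed in the uniform norm. For $w\in\mathcal C$ put
$$
\widetilde w(t)=\tfrac1{27}\bigl(Q(3t)+w(3t-\omega)\bigr),
$$
with $\omega$ as in \eqref{recursion}. At $t=\pm\frac16$ the two choices of $\omega$ give the same value, because $w$ is even. So $\widetilde w$ is continuous and even.

Since $|Q'|\le6$, we have $|\widetilde w'|\le\frac19(6+\frac34)=\frac34$. Inside each third of $I$, we have $\widetilde w''\ge\frac13(-12-6)=-6$ in the sense of distributions. The derivative $Q'$ jumps by $+6$ at $\pm\frac12$, so the jump of $\widetilde w'$ at $\pm\frac16$ is at least $\frac19(6-\frac32)>0$. Thus $\widetilde w\in\mathcal C$.

The map $w\mapsto\widetilde w$ is a contraction, and we let $v$ be its fixed point. The two values follow from \eqref{recursion} at $t=0$ and $t=\frac12$.
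\end{proof}

Consider the cubic form
$$
c(z)=z_1^2(z_2-z_3)+z_2^2(z_3-z_1)+z_3^2(z_1-z_2).
$$
On $P$ we use the coordinates $a=z_1$ and $b=z_2-z_3$, so that $z_2=(b-a)/2$ and $z_3=-(a+b)/2$. Substitution gives
\begin{equation}\label{identities}
4c=b(9a^2-b^2),\qquad b^2=2z_2^2+2z_3^2-z_1^2,\qquad 3a^2b=c+z_2^3-z_3^3 .
\end{equation}

\begin{theorem}\label{inequality}
The function
$$
F(z)=c(z)+v(z_1)+v(z_2)+v(z_3)-\tfrac1{26}
$$
is nonnegative on $H$, and its zero set in $H$ is exactly $K$.
\end{theorem}
\begin{proof}
The function $F$ and the set $\D$ are invariant under cyclic permutations and under the reflection $z\mapsto(-z_1,-z_3,-z_2)$, which is $(a,b)\mapsto(-a,b)$. The hexagon is covered by the cells
$$
H_\omega=\{z\in H:\ 3z-\omega\in I^3\},\qquad\omega\in\{-1,0,1\}^3,\quad|\omega_1+\omega_2+\omega_3|\le1 .
$$
The cells with $\omega\in\{0\}\cup\D\cup(-\D)$ are hexagons. The others are triangles, and up to symmetry they have $\omega=(1,0,0)$ or $\omega=(1,-1,-1)$. For $z\in H_\omega$ and $s=3z$, equation \eqref{recursion} gives
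\begin{equation}\label{scaled}
27F(z)=c(s)+\sum_jQ(s_j)+\sum_jv(s_j-\omega_j)-\tfrac{27}{26}.
\end{equation}

\emph{Step 1: identities on the hexagonal cells.} Here $u=s-\omega$ belongs to $H$, and \eqref{scaled} reads
\begin{equation}\label{selfsimilar}
27F(z)=F(u)+R_\omega(u),\qquad R_\omega(u)=c(\omega+u)-c(u)+\sum_jQ(\omega_j+u_j)-1 .
\end{equation}
Let $(a,b)$ be the coordinates of $u$. For $\omega=\pm(0,1,-1)$ the point $\omega+u$ has coordinates $(a,b\pm2)$, and
\begin{align*}
c(\omega+u)-c(u)&=\pm\bigl(\tfrac92a^2-\tfrac32b^2-2\bigr)-3b,\\
\sum_jQ(\omega_j+u_j)&=3\pm3b-\tfrac92a^2+\tfrac32b^2 .
\end{align*}
Using symmetry and the bound $|u|^2\le\frac12$ on $H$, we obtain
\begin{equation}\label{remainders}
\begin{gathered}
R_\omega=0\quad(\omega\in\D),\qquad R_0=\tfrac72-6|u|^2\ge\tfrac12,\\
R_{(0,-1,1)}=1+3(1-b)^2-9a^2 .
\end{gathered}
\end{equation}
The first identity gives $27\max_K|F|\le\max_K|F|$, so $F=0$ on $K$. Hence $F_0:=\min_HF\le0$.

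Let $z$ be any point of $H$ with $F(z)=F_0$. We show that $z\in H_\omega$ for some $\omega\in\D$.

\emph{Step 2: the triangular cells.} In this step $(a,b)$ are the coordinates of $s=3z$, and we vary $a$ with $b$ fixed. The sum containing $v$ in \eqref{scaled} is $\frac32$-Lipschitz in $a$, and $\partial_ac=\frac92ab$.

For $\omega=(1,0,0)$ the cell is $\frac12\le a\le1-|b|$. There $\partial_a\sum_jQ(s_j)=-3$ and $|ab|\le\frac14$. Since
$$
-3+\tfrac98+\tfrac32<0,
$$
the function $F$ strictly decreases in $a$. A minimum point in this cell must have $a=1-|b|$.

For $\omega=(1,-1,-1)$ the cell is $1+|b|\le a\le\frac32$. There $\partial_a\sum_jQ(s_j)=9a-6$ and $|ab|\le\frac32(a-1)$. Since
$$
9a-6-\tfrac{27}4(a-1)-\tfrac32>0,
$$
the function $F$ strictly increases in $a$. A minimum point in this cell must have $a=1+|b|$.

In both cases $s_2$ or $s_3$ equals $-\frac12$, and $z$ belongs also to $H_{(1,-1,0)}$ or $H_{(1,0,-1)}$. So $z$ always lies in a hexagonal cell.

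\emph{Step 3: the hexagonal cells with $\omega\notin\D$.} At the point $z$, formula \eqref{selfsimilar} gives
$$
R_\omega(u)=27F_0-F(u)\le26F_0\le0 .
$$
This excludes $\omega=0$. If $\omega\in-\D$, we may assume by symmetry that $\omega=(0,-1,1)$ and $u_1\ge0$. Let $(a,b)$ again be the coordinates of $u$, and put
$$
\xi=\tfrac12-u_1\ge0,\qquad\eta=u_3+\tfrac12\ge0 .
$$
Then $1-b=a+2\eta$, so \eqref{remainders} yields $R_\omega(u)\ge1-6a^2+12a\eta$. As $R_\omega(u)\le0$, we must have $a>\frac13$, that is, $\xi<\frac16$. Therefore
\begin{equation}\label{cornerR}
R_\omega(u)\ge-\tfrac12+6\xi(1-\xi)+12a\eta\ge-\tfrac12+5\xi+4\eta .
\end{equation}

We compare $u$ with the vertex $u^*=(\frac12,0,-\frac12)$. We have
$$
F(u^*)=\tfrac14+\tfrac3{52}+\tfrac6{26}-\tfrac1{26}=\tfrac12,\qquad u-u^*=\xi(-1,1,0)+\eta(0,-1,1).
$$
The derivative of $c$ along $(0,1,-1)$ is $\frac12(9a^2-3b^2)$, which is at most $\frac32$ in absolute value on $H$. The same bound holds along the cyclic permutations of this vector. Hence $|c(u)-c(u^*)|\le\frac32(\xi+\eta)$. The terms containing $v$ change by at most $\frac34(\xi+|\xi-\eta|+\eta)\le\frac32(\xi+\eta)$. Thus $F(u)\ge\frac12-3(\xi+\eta)$. Adding \eqref{cornerR}, we get
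$$
0\ge27F_0\ge2\xi+\eta .
$$
So $u=u^*$ and $3z=(\frac12,-1,\frac12)$. This point $z$ belongs also to $H_{(1,-1,0)}$, and $(1,-1,0)\in\D$.

\emph{Step 4: conclusion.} Every minimum point has the form $z=(\omega+u)/3$ with $\omega\in\D$ and $u\in H$. Then $27F_0=F(u)\ge F_0$, so $F_0=0$, and $u$ is again a minimum point. Iterating, we obtain $z\in K$.
\end{proof}

\begin{remark}
Integrating \eqref{recursion} gives $\int_Iv\,dt=\frac1{26}$. Thus, if $Z_1,Z_2,Z_3$ are uniform on $I$ and have zero sum, then $\E c(Z)\ge-\frac1{13}$, with equality only when $Z\sim\gamma$. In the next section the $Z_j$ are only conditional means of uniform variables. This is why we also need the convexity of $v+3t^2$.
\end{remark}

\section{The gasket as an optimal target}

Divide the rectangle $\Omega=[-\frac32,\frac32]\times I$ into three unit squares, and define functions $t$ and $p$ of $x=(x_1,x_2)$ as follows:
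$$
\begin{array}{lll}
\Omega_1=\{x\in\Omega:\ |x_1|\le\frac12\},\quad & t=x_1, & p=-t^2/2,\\[2pt]
\Omega_2=\{x\in\Omega:\ x_1<-\frac12\}, & t=-1-x_1,\quad & p=t,\\[2pt]
\Omega_3=\{x\in\Omega:\ x_1>\frac12\}, & t=1-x_1, & p=-t.
\end{array}
$$
Fix $0<\varepsilon\le\frac14$, and let $\mu$ have density $\frac13(1+12\varepsilon x_2p)$ on $\Omega$. Under $\mu$ the coordinate $x_1$ is uniform, and the conditional mean of $x_2$ given $x_1$ is $\varepsilon p$. Hence the functions
$$
r_1=\mathbf 1_{\Omega_1}-\mathbf 1_{\Omega_2},\qquad r_2=\mathbf 1_{\Omega_1}-\mathbf 1_{\Omega_3},\qquad r_3=t,\qquad r_4=x_2-\varepsilon p
$$
have zero mean. As in Remark \ref{realize}, put $r_5=-(r_1+\dots+r_4)$ and
\begin{equation}\label{five}
\mu_i=(1+\varepsilon r_i)\mu,\qquad 1\le i\le5 .
\end{equation}
Since $|12x_2p|\le3$ and $|r_i|<4$, the five densities are positive on $\Omega$. They are polynomials on each square, and they tend uniformly to $\frac13$ as $\varepsilon\to0$. The ratios $d\mu_i/d\mu$ have degree at most two on each square.

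Finally, let
$$
G(z)=\tfrac13\Bigl(2z_1,\ \varepsilon\bigl(z_2-z_3-\tfrac12z_1^2\bigr)\Bigr).
$$
This is a polynomial bijection from $P$ onto $\R^2$ with a polynomial inverse.

\begin{theorem}\label{main}
For the measures \eqref{five}, problem \eqref{problem} has exactly one optimal plan. It is given by the map
$$
T(x)=G\bigl(\zeta_j(t(x))\bigr),\qquad x\in\Omega_j .
$$
The optimal target is $\gamma\circ G^{-1}$. Its support is $G(K)$, and it vanishes on every rectifiable curve.
\end{theorem}
\begin{proof}
Let $(X,Y)$ be admissible, and let $J$ be the index of the square containing $X$. The constraints for $r_1$ and $r_2$ say that $\Prob(J=j\mid Y)=\frac13$. Let $\sigma_j$ be the conditional law of $t(X)$ given $Y$ and $J=j$. This is a random probability measure on $I$ that depends only on $Y$. Since $Y$ and $J$ are independent,
\begin{equation}\label{average}
\E\int\phi\,d\sigma_j=\int_I\phi(t)\,dt
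\end{equation}
for every continuous $\phi$.

Let $Z_j$ and $W_j$ be the mean and variance of $\sigma_j$. The constraint for $r_3$ gives $Z_1+Z_2+Z_3=0$, so $Z\in H$. Put $b=Z_2-Z_3$ and $M=\int t^2d\sigma_1=Z_1^2+W_1$. Using the definition of $t$ and the constraint for $r_4$, we find
\begin{equation}\label{g}
g=\E[X\mid Y]=\tfrac13\Bigl(2Z_1,\ \varepsilon\bigl(b-\tfrac12M\bigr)\Bigr).
\end{equation}
By \eqref{identities} and the definition of $F$,
\begin{align*}
9\varepsilon^{-2}|g|^2&=4\varepsilon^{-2}Z_1^2+b^2-bZ_1^2-bW_1+\tfrac14M^2\\
&=\sum_j\phi_j(Z_j)-\tfrac13F(Z)-bW_1+\tfrac14M^2,
\end{align*}
where
\begin{gather*}
\phi_1(t)=(4\varepsilon^{-2}-1)t^2+\tfrac13v(t)-\tfrac1{78},\\
\phi_2(t)=2t^2+\tfrac13v(t)-\tfrac13t^3,\qquad\phi_3(t)=2t^2+\tfrac13v(t)+\tfrac13t^3 .
\end{gather*}

The functions $\frac13v+t^2$ and $\frac12t^2\pm\frac13t^3$ are convex on $I$. Hence so are $\phi_1-\frac32t^2$, $\phi_2-\frac12t^2$ and $\phi_3-\frac12t^2$. Jensen's inequality gives
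$$
\phi_1(Z_1)\le\int\phi_1\,d\sigma_1-\tfrac32W_1,\qquad
\phi_j(Z_j)\le\int\phi_j\,d\sigma_j-\tfrac12W_j\quad(j=2,3).
$$
Also $M^2\le\int t^4d\sigma_1$ and $|b|\le1$. Taking expectations and using \eqref{average}, we obtain
\begin{equation}\label{bound}
9\varepsilon^{-2}\,\E|g|^2\le\Lambda-\tfrac13\E F(Z)-\tfrac12\sum_j\E W_j,
\end{equation}
where the constant $\Lambda=\int_I(\phi_1+\phi_2+\phi_3+\frac14t^4)\,dt$ does not depend on the pair. Equality holds in \eqref{bound} if all $W_j$ vanish.

By \eqref{pyth} and Theorem \ref{inequality}, the cost of every admissible pair is at least $\E|X|^2-\varepsilon^2\Lambda/9$. It equals this number if and only if, almost surely,
\begin{equation}\label{equality}
Y=g,\qquad W_1=W_2=W_3=0,\qquad Z\in K .
\end{equation}

These conditions can be met. Take $Z\sim\gamma$ and an independent uniform index $J$. Choose $X$ in $\Omega_J$ so that $t(X)=Z_J$ and so that, given $(Z,J)$, its second coordinate has density $1+12\varepsilon x_2p$ on $I$. Put $Y=G(Z)$. By Lemma \ref{gasket} we have $X\sim\mu$. Conditioning on $Y$ is the same as conditioning on $Z$, and each of $r_1(X),\dots,r_4(X)$ has zero mean given $Z$. So the pair is admissible. It has $\sigma_j=\delta_{Z_j}$, and \eqref{g} gives $g=Y$. Thus \eqref{equality} holds.

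It follows that every optimal pair satisfies \eqref{equality}. The vanishing of the variances means that $t(X)=Z_J$, and with \eqref{g} it gives $Y=G(Z)$. Since $Z\in K$ and the law of $t(X)$ has no atoms, Lemma \ref{gasket} yields $Z=\zeta_J(t(X))$. Hence $Y=T(X)$.

The optimal plan is therefore the one constructed above, and its target is $\gamma\circ G^{-1}$. The last assertion follows from Lemma \ref{gasket}, because $G^{-1}$ maps rectifiable curves to rectifiable curves.
\end{proof}

\begin{remark}
The example extends to all $d\ge2$ and $n\ge5$. Multiply $\mu$ by Lebesgue measure on $I^{d-2}$, and keep the functions $r_1,\dots,r_4$ in Remark \ref{realize}. The first two coordinates of an admissible pair form an admissible pair in the plane. So the unique optimal map is $T\times\mathrm{id}$, and its target has support $G(K)\times I^{d-2}$.
\end{remark}

Removing the only quadratic term from the ratios shows that both conclusions of Proposition \ref{simple} already fail for piecewise affine ratios.

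\begin{proposition}
In the construction \eqref{five}, replace $p$ by $0$ on $\Omega_1$, so that the ratios $d\mu_i/d\mu$ are affine on each square. Let $G_0(z)=\frac13(2z_1,\varepsilon(z_2-z_3))$. Then the optimal targets are exactly the laws of $G_0(Z)$, where $Z_1,Z_2,Z_3$ are uniform on $I$ and have zero sum. They include an absolutely continuous measure and a measure carried by an affine copy of $K$.
\end{proposition}
\begin{proof}
In the notation of the previous proof, we now have $g=G_0(Z)$, and \eqref{identities} gives
$$
9|g|^2=(4-\varepsilon^2)Z_1^2+2\varepsilon^2Z_2^2+2\varepsilon^2Z_3^2,\qquad \E Z_j^2=\tfrac1{12}-\E W_j .
$$
For any triple of uniform variables with zero sum, the construction used above gives an admissible pair with $Y=G_0(Z)$ and all $W_j=0$. By \eqref{pyth}, these two properties therefore characterize the optimal pairs. If all $W_j$ vanish, then each $Z_j$ is uniform by \eqref{average}. This proves the description of the optimal targets.

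One choice is $Z\sim\gamma$. For another, let $\theta$ be uniform on the unit sphere of $\R^3$, let $e_1,e_2,e_3$ be unit vectors with zero sum, and put $Z_j=\frac12\langle\theta,e_j\rangle$. Each $Z_j$ is uniform on $I$ by Archimedes' theorem. The vector $Z$ is an invertible linear image of a planar projection of $\theta$, so it has a density on $P$.
\end{proof}

The target in Theorem \ref{main} has dimension one and lies in the plane. We do not know whether piecewise polynomial densities can have a unique optimal target of noninteger dimension, or a singular continuous optimal target on the line.

\end{document}
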